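\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vzero}{\boldsymbol{0}}

\title{Separating Cone Projection from ReLU via One Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rectified Linear Unit (ReLU) projects onto a half-line, and replacing the half-line by a second-order cone gives the Multivariate Projection Unit (MPU) of Li et al. Their main theorem states that an MPU represents ReLU, while no shallow Feedforward Neural Network (FNN) with ReLU activation represents an MPU, apart from one excluded angle in each dimension. We give a short, self-contained proof. On the hyperplane orthogonal to the axis of the cone, completing a square expresses the projection as a sum of two terms. If a shallow ReLU network computes the projection, the even term forces the dimension to be two and the odd term forces the half-apex angle to be $\pi/4$. The proof needs neither the general projection formula nor an enumeration of regions, and it shows that the planar quadrant is the only exception.
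\end{abstract}

\section{Introduction}
The activation function determines which maps a network of given depth can compute exactly. Most activations, including the Rectified Linear Unit (ReLU), treat coordinates one at a time. Li et al.~\cite{li2023} proposed the Multivariate Projection Unit (MPU), which instead projects a group of $m$ coordinates onto a second-order cone with half-apex angle $\alpha$. Its theoretical support is a separation theorem~\cite[Theorem~2]{li2023}: the MPU contains ReLU, but for $\tan\alpha\neq\sqrt{m-1}$ it is not a shallow Feedforward Neural Network (FNN) with ReLU activation. How much must one know about the projection to prove this?

The original proof uses a complete description. It starts from a three-branch formula for the projection $\Pi$. For $m=2$, it separates $\alpha<\pi/4$ from $\alpha>\pi/4$ and, in each range, tabulates $\Pi(\vx)-\Pi(-\vx)$ over five pairs of regions. It concludes that this difference is nonlinear, whereas for a bias-free shallow ReLU network it is linear. Higher dimensions are treated in a brief sketch that refers back to the projection formula~\cite[Appendices~B and~D]{li2023}.

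We show that a single calculation, on the hyperplane orthogonal to the axis, can replace the formula, both tables and the sketch. We keep two elementary observations from the original proof: rescaling removes the biases, and $\ReLU(z)-\ReLU(-z)=z$. Appendix~\ref{app:related} discusses other sources of these ideas and neighboring results.

Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove the separation theorem in every dimension directly from the definition of a nearest point. The network is tested on one ray and at three antipodal pairs of points.
\item The same proof determines the exceptions exactly. The angle excluded in~\cite{li2023} is an exception only for $m=2$.
\item We deduce that the separation persists for the Leaky MPU and for the usual alternatives to ReLU, even if a bounded error is allowed.
\end{itemize}

\section{Cone Projection as an Activation Function}
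This section fixes notation, explains the idea of the proof, and states the theorem. Throughout, $m\geq2$, $\alpha\in(0,\pi/2)$, norms are Euclidean, and
\[
\ve=\mathbf{1}/\sqrt m,\qquad s=\sin\alpha,\qquad c=\cos\alpha,
\]
where $\mathbf{1}=(1,\dots,1)^\top\in\R^m$.

\subsection{Motivation: Two Constraints on a Shallow FNN}
A \emph{shallow FNN} with ReLU activation is a map
\begin{equation}\label{eq:fnn}
\phi(\vx)=W^{(2)}\ReLU(W^{(1)}\vx+\vb^{(1)})+\vb^{(2)},
\end{equation}
where $\ReLU(z)=\max(z,0)$ acts on each coordinate. The width $d$ is any positive integer, and $W^{(1)}\in\R^{d\times m}$, $W^{(2)}\in\R^{m\times d}$, $\vb^{(1)}\in\R^d$, $\vb^{(2)}\in\R^m$.

Such a map is constrained in two ways. Far along any ray it is affine, because each of its finitely many pre-activations eventually stops changing sign. Moreover, if the biases vanish, then $\phi(\vx)-\phi(-\vx)$ is linear.

\subsection{Method}
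\begin{definition}[Cone and MPU~\cite{li2023}]
The second-order cone with axis $\ve$ and half-apex angle $\alpha$ is the closed convex set
\[
C_\alpha^{(m)}=\{t\ve+\vk \mid t\in\R,\ \vk\perp\ve,\ \|\vk\|\leq t\tan\alpha\}.
\]
The MPU $\Pi=\Pi_{C_\alpha^{(m)}}$ sends each point of $\R^m$ to its unique nearest point in $C_\alpha^{(m)}$.
\end{definition}

We apply both constraints to the identity
\[
\Pi(\vh)=\underbrace{s^2\vh}_{\text{odd}}+\underbrace{sc\,\|\vh\|\,\ve}_{\text{even}}
\qquad(\vh\perp\ve).
\]
The even term is eventually affine along every ray only if $\ve^\perp$ is a line, which determines $m$. The odd term gives $\Pi(\vh)-\Pi(-\vh)=2s^2\vh$, while $\Pi(\vx)-\Pi(-\vx)=\vx$ for $\vx$ near $\ve$. A linear map can do both only if $2s^2=1$, which determines $\alpha$.

\subsection{Expressive Capability of the Cone Projection}
The following theorem contains~\cite[Theorem~2]{li2023}. Appendix~\ref{app:main} gives its entire proof, including the identity above.

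\begin{theorem}[Cone projection and ReLU]\label{thm:main}
Let $m\geq2$ and $\alpha\in(0,\pi/2)$.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in\R$, we have $\Pi(x\mathbf{1})=\ReLU(x)\mathbf{1}$.
\item Some shallow FNN~\eqref{eq:fnn} equals $\Pi$ on all of $\R^m$ if and only if $m=2$ and $\alpha=\pi/4$. In particular, none does when $\tan\alpha\neq\sqrt{m-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither constraint suffices alone. For $m=2$ the projection is piecewise linear, so it satisfies the first. For $\alpha=\pi/4$ it satisfies the second in every dimension. Indeed, the polar cone of $C=C_{\pi/4}^{(m)}$ is $C^\circ=-C$, so Moreau's decomposition $\vx=\Pi_C(\vx)+\Pi_{C^\circ}(\vx)$ for closed convex cones~\cite{moreau} reads $\Pi(\vx)-\Pi(-\vx)=\vx$. The statement in~\cite{li2023} includes this angle when $m\geq3$, and so it cannot follow from the odd-part argument alone.
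\end{remark}

\begin{remark}
For $m\geq3$, the proof excludes ReLU networks of every finite depth. By induction on the layers, these too are eventually affine along each ray.
\end{remark}

\section{Extension: Leaky Projections and Other Activations}
For $\eta\in[0,1)$, let $\Pi_\eta(\vx)=(1-\eta)\Pi(\vx)+\eta\vx$. This is the MPU for $\eta=0$ and the Leaky MPU of~\cite{li2023} for $\eta=0.01$. The next result, proved in Appendix~\ref{app:cor}, applies to ReLU, Leaky ReLU, ELU, GELU, SiLU, sigmoid and tanh.

\begin{corollary}\label{cor:other}
Suppose that $(m,\alpha)\neq(2,\pi/4)$ and that $\rho:\R\to\R$ has finite limits $a_\pm=\lim_{z\to\pm\infty}\rho(z)/z$. Let $\phi$ have the form~\eqref{eq:fnn} with $\rho$ in place of $\ReLU$. Then, for each $\eta\in[0,1)$, there is an $\vx\in\R^m$ such that
\[
\lim_{\lambda\to\infty}\frac{\|\phi(\lambda\vx)-\Pi_\eta(\lambda\vx)\|}{\lambda}>0.
\]
\end{corollary}

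\section{Conclusion}
The separation between the MPU and shallow ReLU networks follows from the values of the projection on one hyperplane, together with its trivial values near the axis. These values force both the dimension and the angle. The one cone that remains is $\R^2_+$, whose projection is ReLU itself.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\vh\perp\ve$, and let $\vy=t\ve+\vk$ range over the cone, so that $\vk\perp\ve$ and $t\geq(c/s)\|\vk\|$. Completing the square gives
\[
\|\vy-\vh\|^2=t^2+\|\vk-\vh\|^2
\geq\frac{c^2}{s^2}\|\vk\|^2+\|\vk-\vh\|^2
=\Big\|\frac{\vk}{s}-s\vh\Big\|^2+c^2\|\vh\|^2 .
\]
The lower bound $c^2\|\vh\|^2$ is attained at $\vk=s^2\vh$, $t=sc\|\vh\|$. Hence
\begin{equation}\label{eq:plane}
\Pi(\vh)=s^2\vh+sc\,\|\vh\|\,\ve.
\end{equation}
If $\|\vh\|\leq sc$, then $\ve+\vh$ lies in the cone, and $(\ve+\vh)^\top\vy\geq(c/s-sc)\|\vk\|\geq0$ shows that $\|\vy+\ve+\vh\|$ is least at $\vy=\vzero$. Hence
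\begin{equation}\label{eq:axis}
\Pi(\ve+\vh)=\ve+\vh,\qquad \Pi(-\ve-\vh)=\vzero\qquad(\|\vh\|\leq sc).
\end{equation}
The cone is invariant under positive scaling, so $\Pi(\lambda\vx)=\lambda\Pi(\vx)$ for $\lambda\geq0$. Together with~\eqref{eq:axis} at $\vh=\vzero$, this proves~(i).

For (ii), suppose that $\Pi=\phi$ for a network~\eqref{eq:fnn}.

\emph{The dimension.} If $m\geq3$, choose orthonormal $\vu,\vv\perp\ve$. For large $\lambda$, every pre-activation at $\vu+\lambda\vv$ has constant sign, so $\phi(\vu+\lambda\vv)$ is affine in $\lambda$. But by~\eqref{eq:plane},
\[
\ve^\top\Pi(\vu+\lambda\vv)=sc\sqrt{1+\lambda^2},
\]
which is strictly convex. Therefore $m=2$.

\emph{The angle.} Letting $\lambda\to\infty$ in $\Pi(\vx)=\phi(\lambda\vx)/\lambda$ gives $\Pi(\vx)=W^{(2)}\ReLU(W^{(1)}\vx)$. Since $\ReLU(z)-\ReLU(-z)=z$, the map
\[
L(\vx):=\Pi(\vx)-\Pi(-\vx)=W^{(2)}W^{(1)}\vx
\]
is linear. Choose $\vh\perp\ve$ with $\|\vh\|=sc$. Then
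\[
\vh\overset{\eqref{eq:axis}}{=}L(\ve+\vh)-L(\ve)=L(\vh)\overset{\eqref{eq:plane}}{=}2s^2\vh .
\]
Therefore $s^2=1/2$, that is, $\alpha=\pi/4$.

Conversely, $C^{(2)}_{\pi/4}=\{\vx:|x_1-x_2|\leq x_1+x_2\}=\R^2_+$, and the projection onto this set is coordinatewise ReLU.
\end{proof}

\section{Proof of Corollary~\ref{cor:other}}\label{app:cor}
\begin{proof}
For all $z,b\in\R$, the quotient $\rho(\lambda z+b)/\lambda$ tends to $a_+\ReLU(z)-a_-\ReLU(-z)$ as $\lambda\to\infty$. Thus $\psi(\vx)=\lim_{\lambda\to\infty}\phi(\lambda\vx)/\lambda$ exists and is a shallow ReLU network. Since $\Pi_\eta(\lambda\vx)=\lambda\Pi_\eta(\vx)$, the limit in the corollary equals $\|\psi(\vx)-\Pi_\eta(\vx)\|$. If it vanished for every $\vx$, then
\[
\Pi(\vx)=\frac{\psi(\vx)-\eta\,\ReLU(\vx)+\eta\,\ReLU(-\vx)}{1-\eta}
\]
would be a shallow ReLU network, contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{Related Works}\label{app:related}
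The closest work is that of Li et al.~\cite{li2023}, to whom the separation theorem is due. The same authors develop cone activations further in~\cite{gemu}. We have not seen the full text of that article, and our comparison of proofs refers to~\cite{li2023}. Other relevant work falls into four groups.
\begin{itemize}[leftmargin=*]
\item \textit{Cone activations and projections:} Fu and Cohen~\cite{fu} build activations from the Lorentz cone, and Zhou and Chen~\cite{zhou} study circular cones of arbitrary angle. Identities~\eqref{eq:plane} and~\eqref{eq:axis} are special cases of the known projection formula~\cite[Appendix~B]{li2023}. Our observation is that these special cases, which can be derived directly, already decide the question.

\item \textit{Rescaling and odd parts:} Hertrich et al.~\cite[Section~2]{hertrich} show that biases can be deleted from any ReLU network that computes a positively homogeneous function. Hajjar and Chizat~\cite[Section~3]{hajjar} use the linearity of odd bias-free shallow networks. The two ideas are combined in~\cite[Appendix~D]{li2023}, from which we take them, and for a classification problem by Liu and Yang~\cite[Appendix~C.2]{liuyang}.

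\item \textit{Curvature:} It is standard that finite ReLU networks are piecewise affine and so cannot compute curved functions. Liu, Hu and Peng~\cite{socicnn} use this to separate input-convex networks with quadratic and norm terms from those with ReLU alone. Our dimension step is this principle applied to a single ray.

\item \textit{Breakpoints:} Mukherjee and Basu~\cite{mukherjee} show that $\max\{0,x_1,x_2\}$ is not a shallow ReLU network, because its points of nondifferentiability do not form a union of lines. Amos and Kolter~\cite[Appendix~C.3]{optnet} argue similarly for optimization layers. Applying this method to $\Pi$ would require locating its breakpoints and accounting for cancellation among neurons that share a hyperplane. The proof in Appendix~\ref{app:main} needs neither step.
\end{itemize}

\end{document}
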